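\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{\large\bf From One Score Inequality to the Poisson Limit of\\ Fitted Negative Binomial Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A negative binomial distribution is often fitted to counts that may in fact be Poisson. Yang, Dousti Mousavi, Yu, and Yang proved that, for a Poisson sample, the maximum likelihood estimate of the size parameter almost surely settles at any fixed upper bound imposed on it, and that an extended negative binomial family recovers the Poisson distribution consistently. We give a short proof of these results. It rests on one inequality for the profile score, which holds for every nonzero dataset and follows from a chord and a tangent of the function $1/x$. The only probabilistic step is the strong law of large numbers for three sample averages. The inequality also gives a finite-sample bound for the extended family, and shows how fast the upper bound may grow with the sample size and still be attained.
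\end{abstract}

\section{Introduction}\label{sec:intro}

Two standard models for count data are the Poisson distribution, with probability mass function (PMF)
\[
f_\lambda(y)=\frac{\lambda^y}{y!}e^{-\lambda},\qquad y=0,1,2,\ldots,
\]
and the negative binomial (NB) distribution, with PMF
\begin{equation}\label{eq:NB}
f_{{\rm NB}(\nu,p)}(y)=\frac{\Gamma(\nu+y)}{\Gamma(\nu)\,y!}\,p^\nu(1-p)^y,\qquad y=0,1,2,\ldots,
\end{equation}
where $\lambda>0$, $\nu>0$, and $0<p<1$. The first is the limit of the second as $\nu\to\infty$ with the mean $\nu(1-p)/p$ held at $\lambda$. One therefore expects a Poisson sample to push the maximum likelihood estimate (MLE) of $\nu$ as high as it is allowed to go.

\cite{yang2024} made this precise. Given a Poisson sample of size $n$, they proved that, with probability $1$, {\it (i)} the MLE of $\nu$ over $(0,\nu_{\max}]$ is eventually equal to $\nu_{\max}$; {\it (ii)} the MLE over $(0,\nu_{\max}(n)]$ diverges whenever $\nu_{\max}(n)\to\infty$; and {\it (iii)} in an extended NB family containing the Poisson distributions, the MLE converges to the true parameter. These are their Theorems~3.4, 3.5, and 4.5.

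All three results come down to showing that the profile score of $\nu$ is eventually positive on the whole of $(0,\nu_{\max}]$. The proof in \cite{yang2024}, the only one we know of, passes through seven lemmas and three auxiliary theorems. It identifies the pointwise limit of the score, and shows that this limit is positive by locating the sign changes of the differences between Poisson and NB mass functions and distribution functions. It then obtains uniformity in $\nu$ from a derivative bound, a finite grid, and a separate estimate near $\nu=0$.

In this paper we bound the score of the observed sample directly. The bound (see Lemma~\ref{lem:score} in Section~\ref{sec:mle}) involves the data only through the sample mean, the sample variance, and the proportion of ones. After scaling it is monotone in $\nu$, so it needs to be checked at $\nu_{\max}$ only. No limiting score, comparison of distributions, special function estimate, or uniform convergence argument is required. We deduce {\it (i)} and {\it (ii)} in Section~\ref{sec:poisson} (Theorems~\ref{thm:fixed} and~\ref{thm:growing}), and {\it (iii)} in Section~\ref{sec:other} (Theorem~\ref{thm:extended}). Section~\ref{sec:conclusion} concludes. Complete proofs are collected in Section~\ref{sec:proofs} of the Supplementary Material at the end of the paper.

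\section{The MLE for a Negative Binomial Distribution}\label{sec:mle}

In this section $Y_1,\ldots,Y_n$ are arbitrary nonnegative integers, not all zero. We write
\[
\bar Y_n=\frac1n\sum_{i=1}^nY_i,\qquad S_n^2=\frac1n\sum_{i=1}^n(Y_i-\bar Y_n)^2,\qquad n_1=\#\{i: Y_i=1\},
\]
and $x_+=\max\{x,0\}$. Empty sums are $0$ and empty products are $1$.

\subsection{Profile likelihood}\label{sec:profile}

We begin with the classical reduction to one parameter (see, e.g., \citealp{bliss1953}). By \eqref{eq:NB}, the log-likelihood is
\[
l(\nu,p)=\sum_{i=1}^n\sum_{k=0}^{Y_i-1}\log(\nu+k)+n\nu\log p+n\bar Y_n\log(1-p)-\sum_{i=1}^n\log (Y_i!)\ .
\]
For fixed $\nu$ it is strictly concave in $p$, and $\partial l/\partial p$ vanishes at
\begin{equation}\label{eq:p}
\hat p(\nu)=\frac{\nu}{\nu+\bar Y_n}\ ,
\end{equation}
the value for which the NB mean equals $\bar Y_n$. Allowing $p=1$ in \eqref{eq:NB}, read as the point mass at $0$, changes nothing because its likelihood is zero. Thus the MLEs are exactly the pairs $(\hat\nu,\hat p(\hat\nu))$ in which $\hat\nu$ maximizes $h(\nu)=l(\nu,\hat p(\nu))$. By the chain rule, $h'(\nu)=ng(\nu)$, where
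\begin{equation}\label{eq:g}
g(\nu)=\frac1n\sum_{i=1}^n\sum_{k=0}^{Y_i-1}\frac1{\nu+k}-\log\left(1+\frac{\bar Y_n}{\nu}\right)
\end{equation}
is the profile, or efficient, score function.

\cite{anscombe1950} conjectured that $g$ has exactly one zero if $S_n^2>\bar Y_n$ and none otherwise. This was proved by \cite{simonsen1976,simonsen1980}; see also \cite{levin1977}, who treated the NB likelihood through the variation-diminishing property of the Laplace transform. We do not use these results. Our task is to keep the zeros of $g$ out of a given interval, and this can be done without counting them.

\subsection{A lower bound for the efficient score function}\label{sec:bound}

The logarithm in \eqref{eq:g} equals $\int_0^1\bar Y_n/(\nu+u\bar Y_n)\,du$. By convexity, the inner sum for a positive $Y_i$ is at least an integral of the same form, $\int_0^1Y_i/[\nu+u(Y_i-1)]\,du$. We compare the two by expanding in $Y_i-1$ around $\bar Y_n$. The linear term is governed by
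\begin{equation}\label{eq:moment}
\frac1n\sum_{i=1}^nY_i\,(Y_i-1-\bar Y_n)=S_n^2-\bar Y_n\ ,
\end{equation}
and every remainder is nonnegative. Keeping the remainders with $Y_i=1$ leads to the following lemma.

\begin{lemma}\label{lem:score}
Suppose $\bar Y_n>0$. Then for every $\nu>0$,
\begin{equation}\label{eq:key}
\nu(\nu+\bar Y_n)\,g(\nu)\ \geq\ \frac{n_1}{n}\cdot\frac{\bar Y_n^2}{3(\nu+\bar Y_n)}-(S_n^2-\bar Y_n)_+\ .
\end{equation}
\end{lemma}

Both ingredients are familiar. The comparison of the sum with the integral is a limiting case of a theorem of \cite{bennett2000} on averages of convex functions (see also \citealp{abramovich2004}); we prove the case we need directly. The expansion is the tangent-line proof of Jensen's inequality, applied to the size-biased sample. We are not aware of an earlier statement of \eqref{eq:key}, although we know the older papers on Anscombe's conjecture only through abstracts and later accounts.

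\begin{example}\label{ex:under} {\bf A sample without overdispersion}\quad {\rm
If $S_n^2\leq\bar Y_n$ and $n_1\geq1$, then the right-hand side of \eqref{eq:key} is positive for all $\nu>0$. Hence $g$ has no zero, as Anscombe predicted, and the MLE over $(0,\nu_{\max}]$ is $\nu_{\max}$. For a given $\nu_{\max}$, the lemma shows that the latter conclusion survives a small amount of overdispersion.
}\hfill{$\Box$}
\end{example}

\section{Negative Binomial Fits to a Poisson Sample}\label{sec:poisson}

Now let $Y_1,Y_2,\ldots$ be iid Poisson$(\lambda)$ with $\lambda>0$. The strong law of large numbers, applied to $Y_i$, $Y_i^2$, and $\mathbf 1_{\{Y_i=1\}}$, gives an event $A$ of probability $1$ on which
\begin{equation}\label{eq:slln}
\bar Y_n\to\lambda,\qquad S_n^2-\bar Y_n\to0,\qquad \frac{n_1}{n}\to\lambda e^{-\lambda}\ .
\end{equation}
On $A$, the first term on the right-hand side of \eqref{eq:key} has a positive limit and the second tends to zero. This yields Theorems~3.4 and 3.5 of \cite{yang2024}.

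\begin{theorem}\label{thm:fixed}
Let $Y_1,Y_2,\ldots$ be iid Poisson$(\lambda)$ with $\lambda>0$. With probability $1$, for every $\nu_{\max}>0$ and all sufficiently large $n$, the unique MLE of $(\nu,p)$ subject to $0<\nu\leq\nu_{\max}$ is
\[
\left(\nu_{\max},\ \frac{\nu_{\max}}{\nu_{\max}+\bar Y_n}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:growing}
Let $Y_1,Y_2,\ldots$ be iid Poisson$(\lambda)$ with $\lambda>0$, and let $\nu_{\max}(n)$ be positive numbers tending to $\infty$. With probability $1$, an MLE $(\hat\nu_n,\hat p_n)$ subject to $0<\nu\leq\nu_{\max}(n)$ exists for all sufficiently large $n$, and any choice of these MLEs satisfies $\hat\nu_n\to\infty$.
\end{theorem}

Because \eqref{eq:key} is explicit, replacing the strong law by the law of the iterated logarithm extends Theorem~\ref{thm:fixed} to growing bounds. The order of growth so obtained is sharp. This addition is not needed for any of the three theorems.

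\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:growing}, let $r_n=\sqrt{n/\log\log n}$ for $n\geq3$. With probability $1$, (i) if $\nu_{\max}(n)/r_n\to0$, then $\hat\nu_n=\nu_{\max}(n)$ for all sufficiently large $n$; and (ii) if $\nu_{\max}(n)/r_n\to\infty$, then $\hat\nu_n<\nu_{\max}(n)$ for infinitely many $n$.
\end{corollary}

\section{Other Parameterizations and the Extended NB Family}\label{sec:other}

A one-to-one change of parameters carries maximizers to maximizers. So if $p$ is replaced by $\nu(1-p)/p$, $(1-p)/p$, or $1-p$, Theorem~\ref{thm:fixed} shows that the MLE of the new parameter is eventually $\bar Y_n$, $\bar Y_n/\nu_{\max}$, or $\bar Y_n/(\nu_{\max}+\bar Y_n)$, respectively, with $\hat\nu=\nu_{\max}$. These are the asymptotic statements in Theorems~4.1--4.3 of \cite{yang2024}.

The same authors introduced an extended NB family, indexed by $(\mu,p)\in[0,\infty)\times(0,1]$. Its member is the point mass at $0$ if $\mu=0$, and Poisson$(\mu)$ if $\mu>0$ and $p=1$. Otherwise it is the distribution \eqref{eq:NB} with mean $\mu$, that is, with $\nu=\mu p/(1-p)$, whose PMF can be written as
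\begin{equation}\label{eq:extended}
f_{\mu,p}(y)=\frac{p^{\mu p/(1-p)}}{y!}\prod_{k=0}^{y-1}\bigl[\mu p+k(1-p)\bigr]\ .
\end{equation}
The next theorem contains their Theorems~4.4 and 4.5. The finite-sample bound in part {\it (ii)} is Lemma~\ref{lem:score} read at a zero of $g$.

\begin{theorem}\label{thm:extended}
For any nonnegative integers $Y_1,\ldots,Y_n$, the extended NB family has an MLE, and every MLE $(\hat\mu,\hat p)$ has the following properties.
\begin{itemize}
\item[(i)] $\hat\mu=\bar Y_n$. In particular, $\hat\mu=0$ if and only if $\bar Y_n=0$.
\item[(ii)] If $n_1\geq1$, then
\[
0\leq1-\hat p\leq\frac{3n}{n_1}\left(\frac{S_n^2}{\bar Y_n}-1\right)_+\ .
\]
\item[(iii)] If $Y_1,Y_2,\ldots$ are iid Poisson$(\lambda)$ with $\lambda>0$, then $(\hat\mu,\hat p)\to(\lambda,1)$ with probability $1$.
\end{itemize}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The Poisson limit of the fitted NB distribution follows from a deterministic fact: as long as ones make up a fixed share of the data, the profile score can vanish at a moderate $\nu$ only if the sample is noticeably overdispersed. The Poisson assumption enters the three theorems only through the limits \eqref{eq:slln}. Their proofs therefore apply equally to any distribution on the nonnegative integers that gives positive mass to $1$ and whose variance does not exceed its finite mean $\lambda$.

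We kept only the remainders with $Y_i=1$ in order to make the proof short. The price is a conservative constant when $\lambda$ is large, since ones are then rare.

\clearpage
\centerline{\large\bf Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\def\thesection{S\arabic{section}}
\def\theequation{S.\arabic{equation}}

\section{Proofs}\label{sec:proofs}

Throughout this section, $m$ stands for $\bar Y_n$.

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:score}:}
We first check that, for every integer $y\geq1$,
\begin{equation}\label{eq:chord}
\sum_{k=0}^{y-1}\frac1{\nu+k}\ \geq\ yJ,\qquad\mbox{where } J=\int_0^1\frac{du}{\nu+u(y-1)}\ .
\end{equation}
For $y=1$ this is an equality. For $y\geq2$, $J$ is the mean value of the convex function $\phi(t)=1/(\nu+t)$ on $[0,y-1]$. Since $\phi$ lies below its chords,
\[
\sum_{k=0}^{y-1}\phi(k)=\frac{\phi(0)+\phi(y-1)}2+\sum_{k=1}^{y-1}\frac{\phi(k-1)+\phi(k)}2\ \geq\ J+\int_0^{y-1}\phi(t)\,dt=yJ\ .
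\]

Next, for $u\in[0,1]$ and each $i$ with $Y_i\geq1$, put $a_i=\nu+u(Y_i-1)$ and $b=\nu+um$. Multiply the identity
\[
\frac1{a_i}=\frac1b-\frac{a_i-b}{b^2}+\frac{(a_i-b)^2}{a_ib^2}
\]
by $Y_i/n$ and sum, discarding the nonnegative last term unless $Y_i=1$. By \eqref{eq:moment},
\[
\frac1n\sum_{i:\,Y_i\geq1}\frac{Y_i}{a_i}-\frac mb
\ \geq\ \frac{n_1}{n}\cdot\frac{u^2m^2}{\nu b^2}-\frac{u(S_n^2-m)}{b^2}
\ \geq\ \frac{n_1}{n}\cdot\frac{u^2m^2}{\nu(\nu+m)^2}-\frac{(S_n^2-m)_+}{\nu(\nu+m)}\ ,
\]
where the last step uses $\max\{\nu,\,u(\nu+m)\}\leq b\leq\nu+m$. Now integrate over $u\in[0,1]$. By \eqref{eq:chord} and $\int_0^1(m/b)\,du=\log(1+m/\nu)$, the integral of the left-hand side is at most $g(\nu)$. Since $\int_0^1u^2\,du=1/3$, multiplying by $\nu(\nu+m)$ gives \eqref{eq:key}.
\hfill{$\Box$}

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:fixed}:}
Work on the event $A$, where $m>0$ for all large $n$, and fix $V>0$. The right-hand side of \eqref{eq:key} is nonincreasing in $\nu$, and by \eqref{eq:slln} its value at $\nu=V$ tends to $\lambda^3e^{-\lambda}/[3(V+\lambda)]>0$. Since $h'=ng$, it follows that
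\begin{equation}\label{eq:increasing}
h\mbox{ is strictly increasing on }(0,V]\mbox{ for all large }n.
\end{equation}
Take $V=\nu_{\max}$ and use \eqref{eq:p}.
\hfill{$\Box$}

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:growing}:}
Work on $A$ and fix $V>0$. For all large $n$ we have $\nu_{\max}(n)\geq V$, so by \eqref{eq:increasing} the continuous function $h$ attains its maximum over $(0,\nu_{\max}(n)]$, and does so only in $[V,\nu_{\max}(n)]$. As $V$ is arbitrary, $\hat\nu_n\to\infty$.
\hfill{$\Box$}

\medskip\noindent
{\bf Proof of Corollary~\ref{cor:rate}:}
The law of the iterated logarithm \citep{hartman1941} states that, for iid $Z_i$ with mean $0$ and variance $\sigma^2\in(0,\infty)$, $\limsup_n r_n\bar Z_n=\sqrt2\,\sigma$ almost surely. Applied to $\pm(Y_i-\lambda)$, it gives $(m-\lambda)^2=O(r_n^{-2})$. It also applies to $Z_i=(Y_i-\lambda)^2-Y_i$, for which $S_n^2-m=\bar Z_n-(m-\lambda)^2$. Hence, almost surely,
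\begin{equation}\label{eq:lil}
0<\limsup_{n\to\infty}r_n(S_n^2-m)<\infty\ .
\end{equation}

{\it Case (i):} By \eqref{eq:lil}, $[\nu_{\max}(n)+m](S_n^2-m)_+\to0$, while $n_1m^2/(3n)$ has a positive limit. By \eqref{eq:key}, $g>0$ on $(0,\nu_{\max}(n)]$ for all large $n$.

{\it Case (ii):} Insert $1/(\nu+k)\leq1/\nu-k/\nu^2+k^2/\nu^3$ and $\log(1+x)\geq x-x^2/2$, valid for $k,x\geq0$, into \eqref{eq:g}. By \eqref{eq:moment},
\[
\nu^3g(\nu)\leq-\frac\nu2\,(S_n^2-m)+\frac1n\sum_{i=1}^nY_i^3\ .
\]
The last average has a finite limit almost surely, while $\limsup_n\nu_{\max}(n)(S_n^2-m)=\infty$ by \eqref{eq:lil}. So $g(\nu_{\max}(n))<0$ for infinitely many $n$, and for those $n$ the endpoint does not maximize $h$.
\hfill{$\Box$}

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:extended}:}
Let $L(\mu,p)$ be the likelihood. If $m=0$, then $L\leq1$ with equality exactly when $\mu=0$, which settles this case. Suppose $m>0$, so that $L(0,p)=0$. Among the NB distributions with a given $\nu$, the one with mean $m$ is the unique maximizer of the likelihood by \eqref{eq:p}. The same holds among the Poisson distributions, whose likelihood is proportional to $\mu^{nm}e^{-n\mu}$. Thus the MLEs are exactly the pairs $(m,\hat p)$ with $\hat p$ maximizing $L(m,\cdot)$, which gives {\it (i)}.

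By \eqref{eq:extended}, $f_{m,p}(y)\to e^{-m}m^y/y!$ as $p\to1$, and $f_{m,p}(y)\to0$ as $p\to0$ if $y\geq1$. So $L(m,\cdot)$ is positive and continuous on $(0,1]$ and tends to $0$ at $0$. It therefore has a maximizer.

Part {\it (ii)} is trivial if $\hat p=1$. Otherwise $\hat\nu=m\hat p/(1-\hat p)$ maximizes $h$ on $(0,\infty)$, so $g(\hat\nu)=0$. Dividing \eqref{eq:key} at $\nu=\hat\nu$ by $m$, and noting that $m/(\hat\nu+m)=1-\hat p$, we obtain {\it (ii)}. Part {\it (iii)} follows from {\it (i)}, {\it (ii)}, and \eqref{eq:slln}.
\hfill{$\Box$}

\end{document}
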